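# Limits of Convex Group Sparsity in Lazy Portfolio Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor may wish to hold few sectors and to trade rarely. Das, Johnson, and Banerjee (2014) pursue both aims by adding a group norm and an $\ell_1$ trading penalty to the log loss. We ask how much growth an objective of this kind must give up for its best shifting solution to hold $k$ sectors on an average day. Suppose that daily price moves are at most $\sigma\le 1/2$, the transaction cost is $\gamma>0$, and there are at least $8k+1$ sectors. We construct a periodic market in which holding one stock at a time is almost optimal. In this market, every bounded, time-invariant convex penalty of finite memory that yields $k$ sectors loses $\Omega(\min\{\sigma/k,\gamma/k^2\})$ per day in the long run. This holds even if the penalty is random or tuned to the market. Conversely, random sector weights lose at most $\sigma/k$, up to logarithmic factors, in every market fixed in advance. For $\gamma\ge k\sigma$ the two bounds match up to those factors. In that range, convex penalties lose at least order $1/\sigma$ times as much as a simple sampling rule in the worst case.

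## 1 Introduction

Following a sector takes effort, and changing a position costs money. An investor therefore has reason to prefer portfolios that involve few sectors and change seldom. The profitable sectors need not stay the same, so the investor must also be free to rotate among them.

Online portfolio selection (Cover 1991) studies such decisions without a statistical model of prices. Das, Johnson, and Banerjee (2014) express the two preferences in one convex objective. A group lasso term is meant to select sectors, and an $\ell_1$ term discourages trading. Their framework allows other convex regularizers, and their strongest benchmark is the sequence of portfolios that minimizes the objective in hindsight. They study sparsity by experiment. This leaves open how much growth the benchmark sacrifices in order to be sparse, and how much a better regularizer could recover.

In this paper, we show that sparsity and laziness together meet an obstacle that is absent for a fixed portfolio. When a market repeats itself, a time-invariant convex objective forces the investor's daily returns to repeat with the same period. A good sparse and lazy strategy, however, may need a much longer period than the market has.

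Let $\sigma$ bound the daily price moves, let $\gamma$ be the transaction cost, and put

$$\Phi(k)=\min\{\sigma/k,\ \gamma/k^2\}.$$

We first construct a *relay market* on $8k+1$ sectors. In it, any bounded, time-invariant convex penalty of finite memory loses $\Omega(\Phi(k))$ per day if its solution averages at most $k$ sectors (Theorem 1). Sparsity itself never costs more than $2\sigma^2/k$. Next, we show that randomly weighted sector penalties lose at most $\sigma/k$, up to logarithmic factors, in any market chosen independently of the weights (Theorem 2). For $\gamma\ge k\sigma$, this determines how far a change of regularizer can improve the formulation.

Two further results complete the picture. With $\Omega(k\log k)$ sectors of $d\ge16$ stocks each and the lazy weight set to $\gamma$, the group lasso with market-independent weights loses $\Omega(\min\{\sigma,\sqrt d\,\Phi(k)\})$ (Theorem 3). When $\sigma^2\le\Phi(k)$, no argument from periodicity alone can improve the order of Theorem 1 (Theorem 4).

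## 2 Online Portfolio Selection

There are $n$ stocks, partitioned into $m$ nonempty sectors. A *market* is a sequence of price relatives $\mathbf x_t\in[1-\sigma,1+\sigma]^n$, where $0<\sigma\le1/2$. We call a trading period a day, although it may be much shorter. On day $t$ the investor holds a portfolio $\mathbf p_t$ in the simplex $\triangle_n$ and suffers the loss $f_t(\mathbf p_t)=-\ln\langle\mathbf p_t,\mathbf x_t\rangle$. The fraction of wealth in sector $g$ is $q_t(g)=\sum_{i\in g}p_t(i)$.

We use the $\ell_1$ trading charge of Das, Johnson, and Banerjee (2013; 2014), at a rate $\gamma>0$. The *cost* and the daily *shortfall* of a sequence $\mathbf p=(\mathbf p_1,\dots,\mathbf p_T)$ are

$$C_T(\mathbf p)=\sum_{t=1}^Tf_t(\mathbf p_t)+\gamma\sum_{t=1}^{T-1}\|\mathbf p_{t+1}-\mathbf p_t\|_1,\qquad \mathrm{SF}_T(\mathbf p)=\frac{C_T(\mathbf p)-\min C_T}{T}.$$

Let $\bar K_T$ be the average, over days, of the number of sectors with $q_t(g)>0$. Let $\bar K^{80}_T\le\bar K_T$ be the average of the least number of sectors that together carry 80% of the wealth. The second quantity follows the way active groups are counted in the experiments of Das, Johnson, and Banerjee (2014). Our lower bounds constrain only $\bar K_T^{80}$, and our upper bounds control $\bar K_T$. Throughout, $k$ is a positive integer, and $o(\cdot)$ refers to $T\to\infty$ with all other parameters fixed.

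## 3 Portfolio Selection with Group Sparsity

### 3.1 Related Work

The $\ell_1$ norm is constant on the simplex, which has motivated non-convex methods for sparse probability vectors (Pilanci, El Ghaoui, and Chandrasekaran 2012; Kyrillidis et al. 2013). The closest negative result that we know is due to Li, Rangapuram, and Slawski (2016). They observe that no convex function can be smaller at every vertex of the simplex than at its center. Their observation concerns a single portfolio and gives no rate. It also leaves room for asymmetric penalties. Indeed, a large multiple of $\|\mathbf p-\mathbf p^\circ\|_1$ selects any desired fixed portfolio $\mathbf p^\circ$. Our lower bound holds against such tuning, because it uses symmetry in time rather than symmetry among stocks.

Later work on regret covers movement costs with curved losses (Simchowitz 2020), shifting portfolios (Zhang et al. 2026), and indicator switching costs (Mhaisen and Iosifidis 2026). It asks how well a benchmark can be tracked, whereas we ask how sparse and profitable the benchmark can be. We know of no earlier bounds on this trade-off for the lazy objective.

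Several of our tools are standard. Averaging a convex problem over its symmetries is folklore. The coupling in Lemma 1 is used for metrical task systems (Blum and Burch 2000), and Proposition 1 combines it with Maurey's sampling argument (Pisier 1981). The proof of Theorem 2 uses work functions (Borodin, Linial, and Saks 1992) and the covering arguments of Kolmogorov and Tikhomirov (1959) and Zhang (2002). It also uses the idea that exponential perturbations make near ties rare (Kalai and Vempala 2005).

### 3.2 Problem Formulation

The objective of Das, Johnson, and Banerjee (2014) is

$$\sum_{t=1}^T\{f_t(\mathbf p_t)+r(\mathbf p_t)\}+\lambda_2\sum_{t=1}^{T-1}\|\mathbf p_{t+1}-\mathbf p_t\|_1. \tag{1}$$

Their choice of $r$ is the group lasso $\sum_gw_g\|\mathbf p_{|g}\|_2$ (Yuan and Lin 2006). Here $\mathbf p_{|g}$ is the restriction of $\mathbf p$ to sector $g$, and we absorb the regularization strength into the weights.

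Our main lower bound covers a larger class. A *time-invariant convex objective* has the form

$$J_T(\mathbf p)=\sum_{t=1}^Tf_t(\mathbf p_t)+\sum_{t=1}^{T-j}R(\mathbf p_t,\dots,\mathbf p_{t+j}), \tag{2}$$

where $R$ is bounded and jointly convex. The penalty $R$ may depend on the whole market. It may also depend on $T$, provided that the memory $j$ and the bound on $|R|$ do not.

A *near-minimizer* is a family of sequences, one for each horizon, with $J_T(\mathbf p)\le\inf J_T+o(T)$. For any bounded convex $r$ and any $\lambda_2\ge0$, objective (1) has the form (2) up to a bounded term. Its minimizers are therefore near-minimizers. So is the output of an online algorithm whose regret against the best shifting sequence is $o(T)$ on the market in question. We make no claim about algorithms without that property, and we do not use the regret bounds stated by Das, Johnson, and Banerjee.

## 4 The Relay Market and Random Sector Weights

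We now describe the two constructions. The first is a market that depends only on $k,\sigma,\gamma$ and a small number $\nu>0$.

**Algorithm 1: The relay market**

1. Set $\kappa=4k$, $N=2\kappa+1$, $h=\lceil6\gamma/(\kappa\sigma)\rceil$, $\ell=\kappa h$ and $\rho=6\gamma/\ell$. Label $N$ of the sectors by $\mathbb Z_N$.
2. Day $2s-1$ is the $s$-th *trend day*. On it, sector $g\in\mathbb Z_N$ is *good* if $(s-gh)\bmod Nh\in\{1,\dots,\ell\}$. All other sectors, including unlabeled ones, are *bad*. Stocks in good sectors have price relative $1$, and stocks in bad sectors have $1-\rho$.
3. Day $2s$ is a *probe day* for sector $g\in\mathbb Z_N$ if $s\equiv gh+\ell/2\pmod{Nh}$. The stocks of $g$ then have price relative $1-\nu$. All other price relatives on even days equal $1$.

The market has period $P=2Nh$. By considering $h=1$ and $h\ge2$ separately, we get

$$\rho\le\sigma,\qquad \rho/k\ge\Phi(k)/2. \tag{3}$$

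Each labeled sector is good for $\ell$ consecutive trend days and then bad for more than $\ell$ of them. We call the interval from the first to the last of these good days a *run*. A run has one probe day for its sector, with $\ell/2$ trend days on either side. The investor's return on that day reveals the wealth held in the sector.

The *relay strategy* holds one stock from each of the sectors $0,\kappa,2\kappa,\dots$ (mod $N$) in turn, for $2\ell$ days each. It is never in a bad sector. Two of its holdings fall slightly short of one market period, so the strategy repeats only after $\kappa$ periods. Its $\kappa$ translates by whole periods are equally good in the long run, and their average holds $\kappa$ sectors.

The second construction is a regularizer.

**Algorithm 2: Random sector weights**

1. Input a scale $\eta>0$. Draw independent $U_1,\dots,U_m$, uniform on $[0,1]$.
2. Set $w_g=\eta\log_2(1+mU_g)$.
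3. Use (1) with $r(\mathbf p)=\sum_gw_g\|\mathbf p_{|g}\|_1$ and $\lambda_2=\gamma$.

## 5 Analysis

We begin with the cost of sparsity when no convexity is required. A *path* is a sequence that holds a single stock $i_t$ on each day $t$. It pays $2\gamma$ per switch.

**Lemma 1** *For every sequence $\mathbf p$ there is a random path with $i_t\sim\mathbf p_t$ and $\Pr(i_{t+1}\ne i_t)=\frac12\|\mathbf p_{t+1}-\mathbf p_t\|_1$ for all $t$.*

*Proof.* Draw $i_1\sim\mathbf p_1$. From stock $i$, stay with probability $\min\{1,p_{t+1}(i)/p_t(i)\}$. Otherwise move to $i'$ with probability proportional to $(p_{t+1}(i')-p_t(i'))_+$. ∎

**Proposition 1** *In every market, some sequence holds at most $k$ stocks on each day and has $\mathrm{SF}_T\le2\sigma^2/k$.*

*Proof.* Average $k$ independent paths drawn from a minimizer of $C_T$. The expected trading charge does not increase. Each daily return keeps its mean and has variance at most $\sigma^2/k$. The second derivative of $-\ln$ is at most $4$ on $[1/2,3/2]$, so the expected daily loss rises by at most $2\sigma^2/k$. ∎

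**(a) General Convex Penalties:** Our main result is that a time-invariant convex objective must pay a price of first order in the size $\rho$ of the price moves.

**Theorem 1** *Let $m\ge8k+1$ and $0<\nu\le10^{-5}\Phi(k)$. The relay market has the following properties.*

*(i) The relay strategy, which holds one stock at a time, has $\mathrm{SF}_T\le2\nu+2\gamma/T$.*

*(ii) For every objective of the form (2), every near-minimizer with $\limsup_T\bar K^{80}_T\le k$ satisfies*

$$\liminf_{T\to\infty}\mathrm{SF}_T\ \ge\ \frac{1}{2500}\min\Big\{\frac\sigma k,\frac\gamma{k^2}\Big\}.$$

*If the objective and the near-minimizer are random, (ii) holds with $\mathbb E\bar K_T^{80}$ and $\mathbb E\,\mathrm{SF}_T$.*

The proof uses two lemmas. The first says that a sequence of low cost is nearly determined by its probes. The second says that the probes of a near-minimizer repeat.

Let $T'=\lceil T/2\rceil$ be the number of trend days, and let $\mu=2\gamma/\ell=\rho/3$. For a trend day $t$, define $\hat q_t(g)=q_{t'}(g)$ if $t$ lies in a run of $g$ whose probe day $t'$ is in $[1,T]$. Set $\hat q_t(g)=0$ otherwise.

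**Lemma 2** *Every sequence $\mathbf p$ satisfies*

$$C_T(\mathbf p)\ \ge\ \mu T'-2\gamma+\frac\mu2\sum_{\text{trend days }t\le T}\|\mathbf q_t-\hat{\mathbf q}_t\|_1 .$$

*Proof.* For each sector $g$ and level $\alpha\in(0,1)$, split $\{t\in[1,T]:q_t(g)>\alpha\}$ into maximal intervals $I$. Let $I^+$ and $I^-$ be the numbers of trend days in $I$ on which $g$ is good and bad, respectively. Put

$$e(I)=\ell+2I^--I^+.$$

Write $\mathcal S$ for the operation $\sum_g\int_0^1d\alpha\sum_I$. Counting left endpoints gives

$$\mathcal S[1]=1+\tfrac12\sum_t\|\mathbf q_{t+1}-\mathbf q_t\|_1\le1+\tfrac12\sum_t\|\mathbf p_{t+1}-\mathbf p_t\|_1.$$

Also $\mathcal S[I^++I^-]=T'$. All losses are nonnegative, and wealth $b$ in bad sectors causes the loss $-\ln(1-\rho b)\ge\rho b$. Hence $\rho\,\mathcal S[I^-]\le\sum_tf_t(\mathbf p_t)$. Since $\mu e(I)=2\gamma+\rho I^--\mu(I^++I^-)$, we obtain

$$\mu\,\mathcal S[e(I)]\le C_T(\mathbf p)+2\gamma-\mu T'. \tag{4}$$

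Let $\hat I$ be the union of the runs of $g$ whose probe day lies in $I$, with the market extended periodically to all integers. Let $\mathrm{err}(I)$ be the number of trend days in the symmetric difference of $I$ and $\hat I$. We claim that $\mathrm{err}(I)\le2e(I)$. Suppose that $I$ meets $v$ runs of $g$.

- If $v=0$, then $\mathrm{err}(I)=I^-\le e(I)$.
- If $v=1$ and $I$ contains the probe day, then $\mathrm{err}(I)=I^-+\ell-I^+\le e(I)$.
- If $v=1$ and $I$ misses the probe day, then $I^+\le\ell/2$. So $\mathrm{err}(I)=I^-+I^+\le e(I)$.
- If $v\ge2$, then $I^-\ge(v-1)\ell$ and $I^+\le v\ell$, so $e(I)\ge I^-$. The interval contains an end of every run it meets, so each such run contributes at most $\ell/2$ to $\mathrm{err}(I)$. Thus $\mathrm{err}(I)\le I^-+v\ell/2\le2I^-\le2e(I)$.

The trend days with $\hat q_t(g)>\alpha$ are exactly those in $\bigcup_I\hat I$. Integrating over levels gives

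$$\sum_t\|\mathbf q_t-\hat{\mathbf q}_t\|_1\le\mathcal S[\mathrm{err}(I)]\le2\,\mathcal S[e(I)].$$

Now apply (4). ∎

**Lemma 3** *For a near-minimizer of (2) there are numbers $a_g\in[0,1]$, $g\in\mathbb Z_N$, depending on $T$, such that*

$$\sum_{g\in\mathbb Z_N}\ \sum_{\text{probe days }t\le T\text{ of }g}|q_t(g)-a_g|=o(T).$$

*Proof.* Let $M=\lfloor T/P\rfloor$. Let $J^\circ$ be the cyclic version of (2) on days $1,\dots,MP$, in which both sums have $MP$ terms and indices are taken modulo $MP$. It differs from $J_T$ by an amount bounded independently of $T$. It is also invariant under cyclic shifts by $P$.

Let $\bar{\mathbf p}$ be the average of the $M$ such shifts of $\mathbf p$, extended periodically to day $T$. All returns lie in $(0,1]$, where $-\ln$ is $1$-strongly convex. Since $R$ is convex, Jensen's inequality gives

$$J^\circ(\bar{\mathbf p})\le J^\circ(\mathbf p)-\frac12\sum_{t=1}^{MP}\langle\mathbf p_t-\bar{\mathbf p}_t,\mathbf x_t\rangle^2 .$$

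Because $J_T(\bar{\mathbf p})\ge J_T(\mathbf p)-o(T)$, the last sum is $o(T)$.

Let $a_g$ be the wealth that $\bar{\mathbf p}$ holds in $g$ on the probe days of $g$. On such a day, the summand above equals $\nu^2(q_t(g)-a_g)^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Theorem 1.* The relay strategy makes at most $T'/\ell$ switches. It loses nothing on trend days and at most $2\nu$ on any other day. Its cost is therefore at most $\mu T'+2\nu T$. Lemma 2 gives $\min C_T\ge\mu T'-2\gamma$, which proves (i).

For (ii), take the numbers $a_g$ of Lemma 3. On a trend day $t$, let $\tilde q_t(g)=a_g$ if $g$ is good and $\tilde q_t(g)=0$ otherwise. Let $D$ be the average of $\|\mathbf q_t-\tilde{\mathbf q}_t\|_1$ over trend days. Each probe governs at most $\ell$ trend days, so $\sum_t\|\hat{\mathbf q}_t-\tilde{\mathbf q}_t\|_1=o(T)$. Lemma 2 and the cost of the relay strategy now give

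$$\mathrm{SF}_T\ge\frac{\rho}{12}D-2\nu-o(1). \tag{5}$$

It remains to show that sparsity forces $D$ to be of order at least $1/k$.

On the trend days numbered $ih+1,\dots,(i+1)h$, the good sectors are $i-\kappa+1,\dots,i$ (mod $N$). Put

$$A_i=a_{i-\kappa+1}+\dots+a_i,\qquad A=\sum_ga_g,\qquad E=\sum_{i\in\mathbb Z_N}|1-A_i|.$$

On those days $|1-A_i|\le\|\mathbf q_t-\tilde{\mathbf q}_t\|_1$, since $\mathbf q_t$ sums to one. Averaging gives $E\le ND+o(1)$.

As $N=2\kappa+1$, two adjacent windows of length $\kappa$ cover all labeled sectors but one. That is, $A_{g+\kappa}+A_{g+2\kappa}=A-a_g$, or

$$a_g=(A-2)+(1-A_{g+\kappa})+(1-A_{g+2\kappa}).$$

Moreover $\kappa A=\sum_iA_i\le N+E$, so $A-2\le(1+E)/\kappa$. Every set $Q$ of at most $\kappa$ labeled sectors therefore satisfies

$$\sum_{g\in Q}a_g\le\frac{|Q|(1+E)}\kappa+2E\le\frac{|Q|}\kappa+3E. \tag{6}$$

On a trend day $t$, let $Q_t$ be a smallest set of sectors carrying 80% of the wealth. Applying (6) to its good members gives

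$$\frac45\le\frac{|Q_t|}{\kappa}+3E+\|\mathbf q_t-\tilde{\mathbf q}_t\|_1.$$

The average of $|Q_t|$ over trend days is at most $2\bar K_T^{80}$. Since $\kappa=4k$ and $3N+1\le28k$, we get

$$\frac45\le\frac{\bar K_T^{80}}{2k}+28kD+o(1).$$

Substituting into (5),

$$\mathrm{SF}_T+\frac{\rho}{672k^2}\bar K^{80}_T\ \ge\ \frac{\rho}{420k}-2\nu-o(1). \tag{7}$$

If $\limsup\bar K_T^{80}\le k$, then $\liminf\mathrm{SF}_T\ge\rho/(1120k)-2\nu$. By (3), this is at least $\Phi(k)/2500$. In the random case, apply Fatou's lemma to the nonnegative left side of (7). ∎

**(b) Random Sector Weights:** We now show that the rate $\sigma/k$ is attainable within (1), up to logarithmic factors. The market need not be periodic.

**Theorem 2** *Let $k\le m$ and $\Lambda=\ln(2k)\,\big(1+\sigma\ln(2m)\ln(2n)\big)$. There is a distribution of weights $w_g\ge0$, depending only on $k,m,n,\sigma$, with the following property. Use (1) with $r(\mathbf p)=\sum_gw_g\|\mathbf p_{|g}\|_1$ and $\lambda_2=\gamma$. For every $\gamma>0$, every market fixed independently of the weights, and every choice of minimizer,*

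$$\mathbb E\bar K_T\le k+o(1)\qquad\text{and}\qquad\mathrm{SF}_T\le C\,\frac{\sigma}{k}\,\Lambda\ln(2m).$$

*Here $C$ is an absolute constant, and the $o(1)$ term is uniform over markets.*

A sector can be held only if its weight is close to a threshold set by the optimality conditions. These thresholds depend on the weights, but they have a short approximate description. The next lemma turns such a description into sparsity.

**Lemma 4** *Draw $\mathbf w$ as in Algorithm 2. Fix a prefix-free binary code whose words denote vectors in $\mathbb R^m$. Suppose that a word of length $B$, denoting $\boldsymbol\theta$, is chosen as a function of $\mathbf w$ so that $w_g\ge\theta_g$ for all $g$. Then $Z=\#\{g:w_g\le\theta_g+\eta\}$ satisfies $\mathbb EZ\le\mathbb EB+2$.*

*Proof.* The distribution function $F$ of a weight satisfies

$$1+mF(x)=\min\{\max\{2^{x/\eta},1\},\,1+m\}.$$

Hence $F(x+\eta)\le2F(x)+1/m$ for all real $x$. For a fixed vector $\boldsymbol\theta$, independence gives

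$$\mathbb E\big[\mathbf 1\{\mathbf w\ge\boldsymbol\theta\}\,2^{Z}\big]=\prod_g\big(1-2F(\theta_g)+F(\theta_g+\eta)\big)\le(1+1/m)^m<4.$$

Summing over words and using Kraft's inequality, we get $\mathbb E\,2^{Z-B}\le4$. Jensen's inequality completes the proof. ∎

*Proof of Theorem 2.* We first analyze Algorithm 2 when $W:=\eta\log_2(1+m)\le\sigma$. Put $u=\sigma/\eta\ge1$. Let $\mathbf p$ minimize (1), and fix a minimizer $\mathbf p^*$ of $C_T$. Since $0\le r\le W$, we have $\mathrm{SF}_T(\mathbf p)\le W$.

*Step 1: Returns change little.* Let $z_t=1/\langle\mathbf p_t,\mathbf x_t\rangle$, $z_t^*=1/\langle\mathbf p^*_t,\mathbf x_t\rangle$ and $\delta_t=z_t-z^*_t$. By strict convexity of $-\ln$, the numbers $z_t$ do not depend on the choice of minimizer. On $[1/2,3/2]$ the function $-\ln$ is $\frac49$-strongly convex, so

$$C_T(\mathbf p^*)\le C_T\Big(\frac{\mathbf p+\mathbf p^*}2\Big)\le C_T(\mathbf p^*)+\frac{WT}2-\frac1{18}\sum_t\langle\mathbf p_t-\mathbf p_t^*,\mathbf x_t\rangle^2.$$

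The reciprocal is $4$-Lipschitz on that interval. Therefore

$$|\delta_t|\le2,\qquad\sum_t\delta_t^2\le144\,WT. \tag{8}$$

*Step 2: Thresholds.* Write $y_t(i)=x_t(i)-1$. For $i\in g$ let $c_t(i)=w_g-z_ty_t(i)$, so that $|c_t(i)|\le3\sigma$. By first-order optimality, $\mathbf p$ also minimizes

$$\sum_t\langle\mathbf c_t,\mathbf p_t\rangle+\gamma\sum_t\|\mathbf p_{t+1}-\mathbf p_t\|_1.$$

In this step, cost refers to this linearized objective. By Lemma 1, the cost of $\mathbf p$ is an average of costs of paths, so all of those paths are optimal. In particular, any stock that $\mathbf p$ holds on day $t$ is held on that day by an optimal path.

Let $V_s$ be the least cost of a path on days $1,\dots,s$, with $V_0=0$. Truncating or extending a path shows that $|V_s-V_{s-1}|\le3\sigma$. For a stock $i$ and an interval $I=[t_1,t_2]\subseteq[2,T]$, define the slack

$$\mathrm{sl}(i,I)=V_{t_1-1}+2\gamma+\sum_{s\in I}c_s(i)-V_{t_2}.$$

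The slack is nonnegative, because one may follow a cheapest path up to day $t_1-1$ and then hold $i$.

Let $\Pi_s$ be the cost of the first $s$ days of an optimal path. Replacing this prefix by a cheapest one shows that $V_s\le\Pi_s\le V_s+2\gamma$. It also shows that $\Pi_s=V_s$ if $s=T$ or if the path switches right after day $s$.

Put $H=\lceil8\gamma/\eta\rceil$ and fix a day $t>H$. Suppose that an optimal path holds $i$ on a maximal interval $I\ni t$.

- If $|I|\le H$, then $I\subseteq[2,T]$ and $\mathrm{sl}(i,I)=0$. The bounds on $c_s$ and on the increments of $V$ then force $|I|\ge\gamma/(3\sigma)$.
- If $|I|>H$, take a subinterval $I'=[t_1,t_2]\ni t$ of length $H$. Then $t_1\ge2$ and $\sum_{s\in I'}c_s(i)\le\Pi_{t_2}-\Pi_{t_1-1}$. Hence $\mathrm{sl}(i,I')\le4\gamma\le\eta H/2$.

Let $\mathcal I_t$ be the family of intervals in $[2,T]$ that contain $t$ and have length between $\gamma/(3\sigma)$ and $H$. Note that $H\ge\gamma/(3\sigma)$. Define

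$$\tau_g=\max_{i\in g,\ I=[t_1,t_2]\in\mathcal I_t}\ \frac{V_{t_2}-V_{t_1-1}-2\gamma+\sum_{s\in I}(z^*_s+\delta_s)y_s(i)}{|I|}. \tag{9}$$

Then $w_g-\tau_g$ is the minimum of $\mathrm{sl}(i,I)/|I|$ over the same range. We have shown that

$$w_g\ge\tau_g\ \text{ for all }g,\qquad w_g\le\tau_g+\eta/2\ \text{ whenever }q_t(g)>0. \tag{10}$$

*Step 3: Describing the thresholds.* We encode all the $\tau_g$ to accuracy $\eta/4$. The decoder knows the market, the parameters, $t$ and $\mathbf z^*$, but not $\mathbf w$.

The lengths in $\mathcal I_t$ differ by a factor of at most $24u+1$. They therefore fall into $O(\ln 2u)$ ranges $(L/2,L]$, with $L$ a power of two. Fix one range and let $\xi=\eta L/32$. It suffices to recover each numerator in (9) within $4\xi$. Only the window of days $|s-t|\le L$ is involved.

First we encode $s\mapsto V_s-V_t$. Extend it to a $3\sigma$-Lipschitz function on the real line. Sample it across the window at spacing $\xi/(6\sigma)$, starting from $t$, and round the samples to the nearest multiples of $\xi$. Adjacent rounded samples differ by $0$ or $\pm\xi$. Thus $O(u)$ bits determine the function within $\xi$, and each difference $V_{t_2}-V_{t_1-1}$ within $2\xi$.

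Next we encode the sums $\sum_{s\in I}\delta_sy_s(i)$. Cut the window into $O(u)$ blocks of at most $\lceil\xi/(4\sigma)\rceil$ days. Replace $I$ by the union $I^\circ$ of the blocks that it contains. This removes at most $\xi/(2\sigma)$ days, so it changes the sum by at most $\xi$. The remaining sum is $\langle\boldsymbol\delta,\mathbf v\rangle$, where $v_s=y_s(i)\mathbf 1\{s\in I^\circ\}$. There are $O(nu^2)$ such test vectors. The decoder knows all of them, and each has $\|\mathbf v\|_2^2\le\sigma^2L$.

Restrict $\boldsymbol\delta$ to the window and start from $\tilde{\boldsymbol\delta}=0$. While some test vector has $|\langle\boldsymbol\delta-\tilde{\boldsymbol\delta},\mathbf v\rangle|>\xi$, take the first one and add $\pm\xi\mathbf v/(\sigma^2L)$ to $\tilde{\boldsymbol\delta}$, using the sign of the inner product. Each update lowers $\|\boldsymbol\delta-\tilde{\boldsymbol\delta}\|_2^2$ by at least $\xi^2/(\sigma^2L)$. The number of updates is therefore at most

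$$\frac{1024u^2}{L}\sum_{|s-t|\le L}\delta_s^2.$$

By (8), the sum of this bound over $t$ is $O(u^2WT)=O(u\sigma T\ln2m)$. We record each update in $O(\ln 2nu)$ bits, with a flag marking the end of the list. The decoder then knows every $\langle\boldsymbol\delta,\mathbf v\rangle$ within $\xi$. The three errors total $4\xi$, as required.

Concatenating the descriptions for all ranges gives a prefix-free code. For every $\mathbf w$, the word lengths $B_t$ satisfy

$$\frac1T\sum_{t>H}B_t=O\Big(u\ln(2u)\big(1+\sigma\ln(2m)\ln(2nu)\big)\Big). \tag{11}$$

*Step 4: Counting sectors.* Let $\theta_g$ be the decoded threshold minus $\eta/4$. By (10), $w_g\ge\theta_g$ for all $g$, and $w_g\le\theta_g+\eta$ for every sector held on day $t$. Applying Lemma 4 on each day $t>H$ gives

$$\mathbb E\bar K_T\le\frac{mH}T+2+\frac1T\sum_{t>H}\mathbb EB_t. \tag{12}$$

Finally, take $u=k/(C_1\Lambda)$ for a large absolute constant $C_1$, so that $u\le k\le n$. Suppose first that $u\ge\log_2(1+m)$. Then $\eta=\sigma/u$ satisfies $W\le\sigma$, and (11) and (12) give $\mathbb E\bar K_T\le O(u\Lambda)+o(1)\le k+o(1)$. The shortfall is at most $W=C_1\sigma\Lambda\log_2(1+m)/k$.

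If instead $u<\log_2(1+m)$, any shortfall of order $\sigma$ meets the claimed bound. Give one sector weight $0$ and all others weight $5\sigma$. Consider moving all wealth outside the first sector to a fixed stock inside it. This does not increase trading, and it raises $f_t$ by at most $4\sigma$ per unit moved. Every minimizer therefore holds only that sector, and its shortfall is at most $5\sigma$. ∎

**(c) The Group Lasso:** Theorem 2 uses the $\ell_1$ norm inside each sector. The Euclidean norm charges a single stock $\sqrt d$ times as much as an even position in a sector of $d$ stocks. This imbalance amplifies Theorem 1.

**Theorem 3** *There are absolute constants $c,C>0$ for which the following holds. Let there be $m\ge Ck\ln(2k)$ sectors of $d\ge16$ stocks each. Use (1) with $\lambda_2=\gamma$ and $r(\mathbf p)=\sum_gw_g\|\mathbf p_{|g}\|_2$, where the weights $w_g\ge0$ have any joint distribution that does not depend on the market or on $T$. Suppose that in every periodic market some choice of minimizers has $\limsup\mathbb E\bar K^{80}_T\le k$ and $\limsup\mathbb E\,\mathrm{SF}_T\le\varepsilon$. Then*

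$$\varepsilon\ge c\min\{\sigma,\sqrt d\,\Phi(k)\}.$$

*Proof.* We may assume that $0<\varepsilon\le\sigma/16$. Put $\alpha=16\varepsilon$. Consider the constant market in which one stock $i\in g$ has price relative $1+\alpha$ and all others have $1$. Every portfolio in a minimizing sequence minimizes $f_1+r$.

Suppose that $w_g>4\alpha$ and that such a portfolio has $p(i)>1/2$. Spreading the wealth of sector $g$ evenly lowers $r$ by at least $w_g(1/2-1/\sqrt d)>\alpha$. It raises $f_1$ by at most $\alpha$, a contradiction. Hence $w_g>4\alpha$ implies $p(i)\le1/2$, and so

$$\mathrm{SF}_T\ge\ln\frac{1+\alpha}{1+\alpha/2}\ge\frac\alpha4=4\varepsilon.$$

Call $g$ *cheap* if $w_g\le64\varepsilon$. We have shown that each sector is cheap with probability at least $3/4$. By Markov's inequality, at least $m/2$ sectors are cheap with probability at least $1/2$.

Let $N=32k+1$, and assign the sectors independently and uniformly to $N$ classes. Given $m/2$ cheap sectors, some class receives none of them with probability at most $Ne^{-m/(2N)}$. This is at most $1/2$ when $C$ is large. So there is a fixed assignment for which the event $\mathcal A$, that every class contains a cheap sector, has probability at least $1/4$.

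Build the relay market for $4k$, with these classes in the role of sectors. On $\mathcal A$, the relay strategy can be run with even positions in cheap sectors, at a penalty of at most $64\varepsilon/\sqrt d$ per day. Since $r\ge0$, every minimizer then has $\mathrm{SF}_T\le64\varepsilon/\sqrt d+2\nu+2\gamma/T$.

On the other hand, $\limsup\mathbb E[\bar K_T^{80}\mid\mathcal A]\le4k$, and merging sectors into classes cannot increase this count. Theorem 1, applied conditionally on $\mathcal A$, gives

$$64\varepsilon/\sqrt d+2\nu\ge\Phi(4k)/2500.$$

Let $\nu\to0$ and use $\Phi(4k)\ge\Phi(k)/16$. ∎

**(d) Periodic Strategies:** Theorem 1 uses the objective only through Lemma 3. Its bound therefore also applies to any sequence with the same period as the market. For such sequences, both terms of $\Phi(k)$ have the right order whenever $\sigma^2\le\Phi(k)$.

**Theorem 4** *In every market of period $P$, some sequence of period $P$ holds at most $k$ stocks on each day and has $\mathrm{SF}_T\le2\Phi(k)+2\sigma^2+o(1)$.*

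*Proof.* The linear loss $1-\langle\mathbf p,\mathbf x_t\rangle$ lies below $f_t(\mathbf p)$ and within $2\sigma^2$ of it. Form a directed graph on the pairs (stock, day mod $P$). The arc from $(i,t)$ to $(i',t+1)$ has cost $1-x_t(i)+2\gamma\mathbf 1\{i\ne i'\}$. Let $\chi$ be the least mean cost of a closed walk. By Lemma 1, $\min C_T\ge\chi T-o(T)$.

Given a closed walk of length $\omega P$ with $\omega\le k$, average its $\omega$ shifts by multiples of $P$. The result has period $P$, holds at most $k$ stocks on each day, and has no larger mean linear cost. It thus suffices to find such a walk with mean cost at most $\chi+2\Phi(k)$.

Take a shortest closed walk of mean cost $\chi$, and let its length be $\omega P$. If $\omega\le k$ we are done, so suppose that $\omega>k$. The walk repeats no vertex, and it does not switch twice on the same day modulo $P$. In either case it could be split into two shorter closed walks of no greater total cost.

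Consequently no stock is held for more than $P$ consecutive days, and the number of switches lies between $\omega$ and $P$. This gives $P>k$ and $\chi\ge-\sigma+2\gamma/P$. Holding one stock forever shows that $\chi\le\sigma$, so also $P\ge\gamma/\sigma$.

Choose $kP$ consecutive arcs of mean cost at most $\chi$, and redirect the last one to the starting vertex. The resulting closed walk has mean cost at most $\chi+2\gamma/(kP)\le\chi+2\Phi(k)$. ∎

## 6 Comparison of the Results

Table 1 collects the bounds for $\gamma\ge k\sigma$. This range arises when the trading period is short, so that a single period's price move is small compared with the transaction cost. Each row is subject to the assumptions of the results it cites.

| Means of obtaining $k$ sectors | Worst-case long-run daily shortfall | Source |
|---|---|---|
| Group lasso, market-independent weights | $\Omega(\min\{\sigma,\sigma\sqrt d/k\})$ | Theorem 3 |
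| Best time-invariant convex objective | $\sigma/k$, up to logarithmic factors | Theorems 1 and 2 |
| Sampling $k$ coupled paths | at most $2\sigma^2/k$ | Proposition 1 |

Table 1: The price of group sparsity under lazy updates, for $\gamma\ge k\sigma$.

For $\gamma<k\sigma$ our bounds on convex objectives do not match. The lower bound is of order $\gamma/k^2$, and the upper bound remains $\sigma/k$ up to logarithmic factors. Convex objectives are still provably worse than sampling once $\gamma$ exceeds a large constant multiple of $k\sigma^2$. We have not optimized the constants, and we make no claim about typical market data.

## 7 Conclusion

We have shown that time-invariant convex objectives pay a price for combining group sparsity with lazy updates, however their penalties are tuned. They force returns to repeat with the market, while a sparse strategy may need a longer cycle. When $\gamma\ge k\sigma$ and $m\ge8k+1$, the worst-case price is $\sigma/k$ up to logarithmic factors, and random sector weights attain it. A rate of order $\sigma^2/k$ is available by solving the lazy problem without a sparsity penalty and then sampling. It remains open to find the exact rate for $\gamma<k\sigma$, and to decide whether a market-independent convex penalty that varies over time can match sampling.
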